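# The Critical Rank of Private Federated Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ users, each holding $m$ samples, whose regression vectors lie in an unknown $k$-dimensional subspace of $\mathbb R^d$. Snedeker, Zhou and Bassily [SZB25] learn this subspace with a federated algorithm under user-level differential privacy (DP). Their privacy error is of order $1/(n\epsilon)^2$ however large $m$ is, even for noiseless labels. We ask how much of this error can be removed in $T$ rounds, and find that the answer changes at rank three.

For users with $m\gtrsim d$ samples, the optimal one-round privacy error decreases as $1/m$ when $k=1$, as $1/\sqrt m$ when $k=2$, and not at all when $k\ge3$. For every fixed $d$ and $T$ we determine the minimax error up to logarithmic factors. As $m\to\infty$ it levels off at $(n\epsilon)^{-2T}$ for $k\ge3$ and at $(n\epsilon)^{-4T}$ for $k=2$, while for $k=1$ it becomes exponentially small. The lower bounds allow arbitrary local computation and data reuse. They cover Gaussian aggregation, and every secure-aggregation or shuffle protocol that remains private when all but $n/(4T)$ users collude.

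## 1 Introduction

In model personalization, users with different prediction tasks jointly learn a low-dimensional embedding, and each then fits a small model on top of it. The embedding is published and may serve later clients who have very little data. It must therefore be accurate, and it must protect each contributor's entire dataset.

Jain et al. [JRS+21] gave a user-level private algorithm for this problem. Snedeker, Zhou and Bassily [SZB25] improved the privacy error with an algorithm whose server needs only noisy sums of user messages. One round of aggregation initializes the embedding, and further rounds take gradient steps. In both stages the privacy term of the bound is independent of the number $m$ of samples per user.

This contrasts with user-level mean estimation, where the privacy error falls as $1/m$ [LSA+21]. That gain arises because users with much data nearly agree. In personalization they never agree: a user with unlimited data knows one point of the subspace, and different users know different points. We quantify what this costs a federated protocol.

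### 1.1 Contributions

We measure error by the squared principal angle distance to the true embedding. Our bounds involve
$$a=\frac{dk^2}{n^2\epsilon^2},\qquad \nu=R\sqrt{\frac dm},$$
where $R$ is the label noise level. Thus $\nu$ is the error of a user's own least-squares fit. Define
$$\Phi_{k,T}(a,\nu)=a\nu^2+\begin{cases}0,&k=1,\\ a^T\nu+a^{2T},&k=2,\\ a^T,&k\ge3.\end{cases}$$

**A critical rank for one round:** For $k\ge3$, every one-round protocol has error $\Omega(a)$, whatever $m$ and $R$ are. For data-rich users this is optimal in all of $d,k,n,\epsilon$, up to logarithms. The privacy term of the initialization in [SZB25] can then be reduced by a factor $d^2$ and no further. Ranks one and two have the faster optimal rates $a\nu^2$ and $a\nu$, down to much lower floors.

**Lower bounds for every fixed number of rounds:** For fixed $d$ and $T$, every protocol has error $\widetilde\Omega(\nu^2/n+\Phi_{k,T}(a,\nu))$. Users may take part in all rounds and send messages of any length. The proof shows that one round can sharpen the server's posterior only by a factor $\widetilde O(n\epsilon)$ when $k\ge3$, and $\widetilde O(n^2\epsilon^2)$ when $k=2$.

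**A matching algorithm:** A private voting algorithm attains $\widetilde O(\nu^2/n+\Phi_{k,T}(a,\nu))$ for data-rich users, up to an exponentially small term when $k=1$. It works under the heterogeneous sub-Gaussian assumptions of [SZB25]. Together with the lower bound, this shows that $T+1$ rounds are polynomially more accurate than $T$ rounds, for every $T$ and every $k\ge2$.

### 1.2 Related Work

**Private personalization and subspace estimation:** The closest works are [JRS+21, SZB25], which prove upper bounds. Aliakbarpour et al. [ABS+24] separate privacy notions for personalization with a trusted curator. Optimal rates for private PCA are known with a curator [DTTZ14, CXZ24], and when each client protects its individual records [LCXZ24]. A curator can release the exact span of points in general position in a subspace [SS21]. Non-private lower bounds appear in [TJJ21].

**Many samples per user:** Levy et al. [LSA+21] and Kent, Berrett and Yu [KBY24] exhibit error floors as $m\to\infty$ that are exponentially small in $n$. Our floors for $k\ge2$ are polynomial.

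**Interaction in distributed privacy:** A hierarchy of rounds is known for sequentially interactive local DP [JMR20]. Beimel et al. [BHNS20] separate one round of shuffling from two. They also show that two rounds emulate a curator when most users are honest, so a lower bound like ours must allow large coalitions. Replacing one user at a time, with dummy users supplying the noise, is an idea from the one-round arguments of [BCJM21, CU21]. The adaptivity bounds of [SER18, KW23] concern finding a spike to constant accuracy with linear queries. We know of no earlier tight bounds for every fixed number of fully interactive aggregation rounds.

**Tools from other settings:** Our algorithm combines the Hough transform [DH72] with shrinking clipping radii [BDKU20]. It also answers a later round in advance for many possible outcomes, as [JKMW19] do for a Gaussian mean. Lemma 10 is a Gaussian-space form of the classical fact that the Radon transform in $\mathbb R^r$ gains $(r-1)/2$ derivatives [Nat86].

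## 2 Preliminaries

User $i\in[n]$ holds a dataset $S_i$ of $m$ independent samples $(x,y)$, where $y=\langle x,w_i^*\rangle+\zeta$ and $w_i^*=U^*v_i^*$. The matrix $U^*\in\mathbb R^{d\times k}$ has orthonormal columns, and the datasets are independent. We use the assumptions of [SZB25] in the well-conditioned normalization.

**Assumption 1.** Each user's features have identity covariance and satisfy $\mathbb Ee^{\langle x,u\rangle}\le e^{\|u\|^2/2}$ for all $u$. Their distribution may depend on the user. The noise $\zeta$ is centered, $R$-sub-Gaussian and independent of $x$. We allow $R=0$.

**Assumption 2.** We have $\|v_i^*\|\le1$ for all $i$, and $\frac1n\sum_iv_i^*v_i^{*\top}\succeq I/(32k)$.

Throughout, $d\ge2k$, $n\ge3$, $\delta\le1/n$ and $\epsilon\le1$. Any other constant bound on $\epsilon$ changes only constants. Put $L=\log(nd/\delta)$ and $\nu_0=R/\sqrt m$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $L$. For a signed measure, $\|\cdot\|_1$ is its total mass in absolute value.

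**Definition 3.** For $U,U'\in\mathbb R^{d\times k}$ with orthonormal columns, the *principal angle distance* is $\operatorname{dist}(U,U')=\|(I-UU^\top)U'\|_2$. It is a metric on subspaces.

Whatever local vectors are used with an embedding $\widehat U$, the average excess risk is at least $\operatorname{dist}^2(\widehat U,U^*)/(32k)$. Our lower bounds therefore also apply to the excess risk studied in [SZB25].

**Definition 4.** In a *$T$-round aggregation protocol*, messages belong to an abelian group, either countable or $\mathbb R^p$. In round $t$, each user computes a message from its dataset, its private coins, the public coins and $Y_1,\dots,Y_{t-1}$. The sum $Y_t$ of the messages is published. The output $\widehat U$ is a function of the public coins and $Y_1,\dots,Y_T$.

Modular sums describe secure aggregation. Sums of histograms describe multi-message shuffling.

**Definition 5.** The protocol is *robustly $(\epsilon,\delta)$-private* if the following holds for each set $H$ of at least $n/(4T)$ users. Consider the public coins, all the sums, and the datasets and coins of the users outside $H$. This view is $(\epsilon,\delta)$-DP with respect to replacing the dataset of one user in $H$.

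**Gaussian aggregation.** The algorithms of [SZB25] add Gaussian noise at the server. The transcript has the same law if each user adds an equal share of this noise, and then $H$ holds at least a $1/(4T)$ fraction of its variance. For fixed $T$, such an algorithm is thus robustly $(O_T(\epsilon),n^{-T-2})$-private.

**Minimax error.** Let $\mathfrak R_T$ be the infimum of the $\alpha$ for which some robustly $(\epsilon,\delta)$-private $T$-round protocol has $\operatorname{dist}^2(\widehat U,U^*)\le\alpha$ with probability at least $3/4$, on every instance satisfying Assumptions 1 and 2.

## 3 Private Voting Algorithm

### 3.1 Problem Setting and Assumptions

In Sections 3.1 and 3.2, constants may depend on $k$ and $T$. The following assumption is used only for upper bounds.

**Assumption 6 (Data-rich users).** We have $m\ge C(d+\log n)$ and $\nu\le c/L$, for a large constant $C$ and a small constant $c$.

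After a random rotation, each of the last $d-k$ coordinates of $w_i^*$ is a linear function of the first $k$. It remains to estimate the slopes $e_1,\dots,e_{d-k}\in\mathbb R^k$ of these functions.

Place a grid of about $N^k$ candidates around the current estimate of a slope. A user's own data rules out all but $O(N^{k-1})$ of them, and the user reports a correction for every surviving candidate. This multiplies the sensitivity by $N^{(k-1)/2}$. In return, the residuals at the best candidate are $N$ times smaller. The exchange is favorable exactly when $k<3$.

### 3.2 Main Algorithm

The constants $\kappa,\lambda,K,K',C_0,C_1,C_2$ are fixed in Appendix B. Set
$$\bar a=C_1aL^2,\qquad\bar\nu=C_2\nu L,\qquad\mu=\frac{\epsilon}{4\sqrt{T\log(1/\delta)}}.$$
Let $N_1=\lceil e^{1/\bar a}\rceil$, $N_2=\lceil1/\bar a\rceil$, and $N_k=1$ for $k\ge3$.

**Algorithm 1: Private voting for a shared embedding**

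1. Draw a public, uniformly random orthogonal matrix $O$. User $i$ computes least-squares estimates $z_i,z_i'$ on the two halves of $S_i$.
2. Write $(\sqrt d/\kappa)Oz_i=(u_i,b_{i1},\dots,b_{i,d-k})$ with $u_i\in\mathbb R^k$, and define $u_i'$ from $z_i'$ likewise. User $i$ is *active* if $\|u_i'\|\ge\lambda/2$.
3. Set $\hat e_j=0$ for all $j$, and $\Delta=\kappa^2\sqrt L$. Repeat $T$ times:
   - **Grid.** Put $\ell=\max\{\bar\nu,\Delta/N_k\}$, $N=\lceil\Delta/\ell\rceil$ and $\mathcal G_j=\hat e_j+\ell\{-N,\dots,N\}^k$.
   - **List.** An active user lists $u_i'u_i^\top$. For each $j$ and $g\in\mathcal G_j$, it computes $\varrho=(b_{ij}-\langle g,u_i\rangle)/\ell$ and lists the *vote* $\mathbf 1[|\varrho|\le K]$ and the *correction* $u_i'\varrho\,\mathbf 1[|\varrho|\le K']$. Other users list zeros.
   - **Send.** Each user clips its list to norm $\psi=C_0\sqrt d\,N^{(k-1)/2}$ and adds Gaussian noise of variance $4T\psi^2/(n\mu^2)$ to each entry.
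   - **Update.** The server averages the messages, obtaining a matrix $\widehat S$, vote shares, and corrections $\hat c_j(g)$. For each $j$ it picks the $g$ with the largest vote share and sets $\hat e_j=g+\ell\widehat S^{-1}\hat c_j(g)$.
   - **Shrink.** Set $\Delta=\sqrt{\bar a}\,\ell N^{(k-1)/2}+4\bar\nu/(\lambda^2\sqrt n)$.
4. Return an orthonormal basis $\widehat U$ of $\{O^\top(p,\langle\hat e_1,p\rangle,\dots,\langle\hat e_{d-k},p\rangle):p\in\mathbb R^k\}$.

**Lemma 7.** Suppose Assumptions 1, 2 and 6 hold and $\bar a\le1$. With probability at least $3/4$, we have $\max_j\|\hat e_j-e_j\|\le\Delta$ after every round, and finally $\operatorname{dist}(\widehat U,U^*)\le\kappa\Delta$.

**Theorem 8.** Algorithm 1 is robustly $(\epsilon,\delta)$-private. Under Assumptions 1, 2 and 6, with probability at least $3/4$,
$$\operatorname{dist}^2(\widehat U,U^*)\le\widetilde O\Big(\frac{\nu^2}n+\Phi_{k,T}(a,\nu)+\mathbf 1[k=1]\,a\,e^{-2/\bar a}\Big).$$
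Its running time is polynomial in $n,m,d$ for $k\ge2$, and in $n,m,d,1/\nu$ for $k=1$.

### 3.3 Private Initialization

For one round and growing $k$, a variant of the spectral initialization of [SZB25], which builds on [DFHT22], suffices. User $i$ sends $z_iz_i'^\top$, clipped to Frobenius norm $\psi=4$, with noise as in Algorithm 1. The server returns the top $k$ eigenvectors of the symmetrized average.

**Proposition 9.** This protocol is robustly $(\epsilon,\delta)$-private. Under Assumptions 1, 2 and 6, its error is $O(a\log(1/\delta)+k^2\nu^2/n)$ with probability at least $3/4$. All constants here are absolute.

**Comparison with [SZB25]:** For $R\le1$, the privacy terms of their initialization and of their main algorithm are $\widetilde O(d^2a)$ and $\widetilde O(dk\,a)$ in our notation. As $m\to\infty$, Proposition 9 gives $\widetilde O(a)$ in one round. Each further round of Algorithm 1 gains a factor $a$, or $a^2$ when $k=2$. Their guarantees also cover $m\ll d$, which our upper bounds do not.

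## 4 Lower Bounds for Aggregation Protocols

In this section $a\le1$, $\nu\le1$, $\delta\le n^{-T-2}$ and $n\ge C_Tk$. Constants depend at most on $T$. Since $\mathfrak R_T$ is nondecreasing in $R$, larger values of $\nu$ inherit the bounds for $\nu=1$. Put
$$r=\min\{k,3\},\quad s=\frac{r-1}2,\quad D=d-k,\quad\sigma_*=\frac1{10\sqrt d},\quad M=\frac{n\epsilon}k=\sqrt{\frac da}.$$
We use the convention $0^0=1$. An entry of a minimum that involves division by zero is $+\infty$.

**The hard instance.** Features are $\mathcal N(0,I_d)$ and label noise is $\mathcal N(0,R^2)$. Draw $E\in\mathbb R^{D\times r}$ with independent $\mathcal N(0,\sigma_*^2)$ entries. The true subspace is
$$U_E=\{(p,p',Ep):p\in\mathbb R^r,\ p'\in\mathbb R^{k-r}\}.$$
With $n_1=\lfloor n/(2k)\rfloor$, there are three kinds of users.

- There are $rn_1$ *informative* users, with $w_i^*=\frac12(\theta_i,0,E\theta_i)$ for independent uniform unit vectors $\theta_i\in\mathbb R^r$.
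- For each of the coordinates $r+1,\dots,k$, there are $n_1$ users whose $w_i^*$ is half the corresponding basis vector.
- The rest have $w_i^*=0$. Among them we fix disjoint groups $\mathcal B_1,\dots,\mathcal B_T$, each of size at least $n/(4T)$.

Let $P_E$ be the law of an informative dataset, averaged over $\theta_i$. For $h\in\mathbb R^r$, let $[h]_j$ be the $D\times r$ matrix with $h$ in row $j$ and zeros elsewhere.

Our first lemma says that for $r\ge2$, averaging over $\theta_i$ makes every bounded statistic vary smoothly with $E$, even without label noise.

**Lemma 10 (Smoothing).** Let $|q|\le1$ and $F(E)=\int q\,dP_E$. Then $|F(E+[h]_j)-F(E)|\le\|h\|/\nu_0$ if $R>0$.

Moreover, let $Z$ have independent standard Gaussian entries in a nonempty set $\mathcal J$ of rows, and zeros elsewhere. Let $X=E_0+\sigma Z$ for a fixed $E_0$, let $0<\|h\|\le\sigma$, and put $u=\|h\|/(\sigma\sqrt{|\mathcal J|})$. For every $b\ge0$,
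$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\sup_{\|c\|\le b\sigma}\mathbb E\big|F(X+[c+h]_j)-F(X+[c]_j)\big|\le3e^{(b+1)^2/2}\min\Big\{u^s,\ u\Big(\frac\sigma{\nu_0}\Big)^{1-s}\Big\}.$$

The second lemma controls one user's influence on $t$ rounds by a bounded statistic that is determined after only $t-1$ rounds. Fix an arbitrary *dummy* dataset $S_0$.

**Lemma 11 (Replacing one user).** Fix a robustly private protocol, a round $t$ and an informative user $i$, and put $H=\mathcal B_t\cup\{i\}$. Let $y$ consist of the public coins, $Y_1,\dots,Y_{t-1}$, and the datasets and coins of $H$. There is a function $q(S;y)\in[-1,1]$ with the following property.

Give the users outside $H$ arbitrary independent datasets. Let $\mathbb Q$ and $\mathbb Q'$ be the laws of their view through round $t$ when $S_i\sim P$ and when $S_i\sim P'$. Then
$$\|\mathbb Q-\mathbb Q'\|_1\le2\epsilon\,\mathbb E_0\Big|\int q(S;y)\,(P-P')(dS)\Big|+4\delta,$$
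where $\mathbb E_0$ refers to the execution with $S_i=S_0$.

To iterate this lemma we need a family of modified executions.

**Definition 12.** A *$(t,j)$-configuration* gives each informative user either the dummy dataset or a dataset from $P_{E+[c_i]_j}$, for a fixed offset with $\|c_i\|\le(T-t)\sigma_*$. Its *view* $V$ consists of the public coins, $Y_1,\dots,Y_t$, and the datasets and coins of the dummy users and of $\mathcal B_{t+1},\dots,\mathcal B_T$. Define
$$\omega_{t,j}(h)=\sup\big\|\operatorname{Law}(E,V)-\operatorname{Law}(E-[h]_j,V)\big\|_1,\qquad\omega_t(h)=\frac1D\sum_{j=1}^D\omega_{t,j}(h),$$
where the supremum is over $(t,j)$-configurations.

The real execution is a $(T,j)$-configuration for every $j$. If $\omega_T(h)$ is small, then the transcript cannot resolve a typical row of $E$ at scale $\|h\|$.

**Lemma 13 (Propagation).** Let $\eta=n^{-T-1}$ and $\chi_\nu(h)=\min\{\|h\|^s,\|h\|\nu^{s-1}\}$. For all $h$:

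1. $\omega_1(h)\le C_TM\chi_\nu(h)+4\eta$.
2. If $k\ge2$, then $\omega_t(h)\le(C_TM\log n)^t(\chi_{\nu_0}(h)+\eta)$ for $1\le t\le T$.

**Theorem 14.** Under the conditions of this section,
$$\mathfrak R_1\ge c\Big(\frac{\nu^2}n+a\,\nu^{3-r}\Big),\qquad\mathfrak R_T\ge\frac{c_T}{(\log n)^{4T}}\Big(\frac{\nu^2}n+d\,\Phi_{k,T}\Big(\frac ad,\frac\nu{\sqrt d}\Big)\Big).$$
In particular, for $k\ge3$ and every $m$ and $R$, we have $\mathfrak R_T\ge\widetilde\Omega\big(d\,(k/(n\epsilon))^{2T}\big)$.

Combining Theorems 8 and 14 gives the minimax rates.

**Corollary 15.** Fix $k$ and $T$, and suppose the conditions of this section and Assumption 6 hold. If $k=1$, suppose also that $\nu\ge e^{-1/\bar a}$.

1. For all $d$, $\mathfrak R_1=\widetilde\Theta(\nu^2/n+a\nu^{3-r})$, provided $\nu\ge a$ when $k=2$.
2. For fixed $d$, $\mathfrak R_T=\widetilde\Theta(\nu^2/n+\Phi_{k,T}(a,\nu))$.

For example, fix $d$, $\epsilon$ and $R>0$, and take $\delta=n^{-T-2}$ and $m=n^\beta$ with $\beta>0$. Rank one always attains the non-private rate $\widetilde O(1/(nm))$. Rank two attains it if and only if $\beta\le4T-2$. Every higher rank attains it if and only if $\beta\le2T-1$.

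## 5 Conclusion

A privacy error that does not decrease with $m$ is unavoidable in any fixed number of aggregation rounds. In one round and for $k\ge3$, it has the order $1/(n\epsilon)^2$ found in [SZB25]. Rank two squares this floor, and each additional round multiplies it by its one-round value.

Three questions remain open. *(i) Dimension:* our bounds on $a^T$ for $T\ge2$, and on the other terms not covered by Corollary 15(1), differ by powers of $d$. *(ii) Collusion:* the proof uses one group of users per round, and we do not know whether an honest fraction such as $1/3$ gives the same rates for all $T$. *(iii) Few samples:* the lower bounds hold for $m\ll d$, but we have not matched them there.

## Appendix A: Technical Lemmas

**Fact A.1** ([Ver18, Theorem 4.6.1]). Let an $m'\times d'$ matrix have independent, centered, isotropic, $1$-sub-Gaussian rows. With probability at least $1-2e^{-t^2}$, its singular values lie within $C(\sqrt{d'}+t)$ of $\sqrt{m'}$.

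**Fact A.2** (Davis–Kahan; see [DFHT22]). Let $A\succeq0$ have rank $k$ and let $\widehat A$ be symmetric. Their top-$k$ eigenspaces are at distance at most $2\|\widehat A-A\|_2/\lambda_k(A)$.

**Fact A.3** ([BS16]). Release $T$ adaptively chosen statistics, each of sensitivity $2\psi$ and with Gaussian noise of variance at least $\psi^2/\mu^2$, where $\psi$ may vary by round. This is $2T\mu^2$-zCDP, and hence $(\epsilon,\delta)$-DP for the $\mu$ of Section 3.2.

**Fact A.4** (see [OD14, Chapter 11]). Let $f=\sum_lf_l$ be the decomposition by Hermite degree, with norms taken in $L^2$ of the standard Gaussian measure.

1. $\|f\|^2=\sum_l\|f_l\|^2$ and $\|\nabla f\|^2=\sum_ll\|f_l\|^2$.
2. If $X,X'$ are jointly Gaussian standard vectors with $\mathbb EXX'^\top=\rho I$, then $\mathbb Ef_l(X)g_l(X')=\rho^l\langle f_l,g_l\rangle$.
3. By Cauchy–Schwarz, $\mathbb E|f(X+c)|\le e^{\|c\|^2/2}\|f\|$.

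## Appendix B: Missing Proofs for Section 3

### B.1 Proof of Lemma 7

**The rotation.** Let $W=(\sqrt d/\kappa)OU^*$, and let $W_0$ be its top $k\times k$ block. The matrix $OU^*$ is distributed as $G(G^\top G)^{-1/2}$ for a standard Gaussian $d\times k$ matrix $G$. With probability $0.99$, the singular values of $G/\sqrt d$ and of the top block of $G$ lie between positive constants, and all rows of $G$ have norm $O(\sqrt L)$. So for a suitable $\kappa\ge1$, the singular values of $W_0$ lie in $[\kappa^{-2},1]$ and all rows of $W$ have norm at most $\sqrt L$.

Put $p_i=W_0v_i^*$ and $\lambda^2=\kappa^{-4}/(32k)$. Then $\|p_i\|\le1$ and $\frac1n\sum_ip_ip_i^\top\succeq\lambda^2I$. The slope $e_j^\top$ is row $k+j$ of $WW_0^{-1}$. Hence $\|e_j\|\le\kappa^2\sqrt L$, and the initial radius is valid.

**The local estimates.** By Fact A.1, with probability $0.99$ every half-sample design $X$ has $X^\top X\succeq(m/4)I$. Condition on the designs and on $O$. The $2n$ least-squares errors are independent and centered. After rotation and scaling, each unit projection of each error is $2\nu$-sub-Gaussian.

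Let $\mathcal A$ be the set of active users and let $\xi_{ij}=b_{ij}-\langle e_j,u_i\rangle$. This is a linear function of the error of $z_i$, so it is centered and $O(\nu\sqrt L)$-sub-Gaussian. It is independent of all the $u_{i'}'$, and hence of $\mathcal A$. For large $C_2$, a union bound gives, with probability $0.99$ and for all $i,j$,
$$\|u_i-p_i\|,\ \|u_i'-p_i\|,\ |\xi_{ij}|\le\bar\nu,\qquad\Big\|\frac1n\sum_{i\in\mathcal A}u_i'\xi_{ij}\Big\|\le\frac{\bar\nu}{\sqrt n}.\tag{1}$$
These quantities do not depend on the round, so the data may be reused.

By Assumption 6 we may suppose $\bar\nu\le\lambda^2/50$. Active users then have $\lambda/4\le\|u_i\|\le2$, and inactive users have $\|p_i\|\le0.52\lambda$. Thus $\frac1n\sum_{\mathcal A}p_ip_i^\top\succeq0.7\lambda^2I$. Replacing $p_ip_i^\top$ by $u_iu_i^\top$ or $u_i'u_i^\top$ changes it by at most $3\bar\nu$ in norm. With $S=\frac1n\sum_{\mathcal A}u_i'u_i^\top$, we get
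$$\frac1n\sum_{i\in\mathcal A}u_iu_i^\top\succeq\frac{\lambda^2}2I,\qquad\sigma_{\min}(S)\ge\frac{\lambda^2}2.\tag{2}$$

**One round.** Set $K=\sqrt k+1$, $K''=2(K+1)/\lambda$ and $K'=2K''+1$. Suppose $\|\hat e_j-e_j\|\le\Delta$ for all $j$. The residual of user $i$ at $g$ satisfies
$$\ell\varrho=\langle e_j-g,u_i\rangle+\xi_{ij},\qquad|\xi_{ij}|\le\ell.$$

First, nothing is clipped. For an active user, some coordinate of $u_i$ has magnitude at least $\lambda/(4\sqrt k)$. Once the other coordinates of $g$ are fixed, only $O(1)$ values of this coordinate give $|\varrho|\le K'$. There are thus $O(N^{k-1})$ nonzero entries for each $j$, all bounded. The list has norm at most $\psi$ for large $C_0$.

Next we bound the noise. Each averaged entry has independent noise of standard deviation $\tau=O(\sqrt{aL}\,N^{(k-1)/2})$. Since $N\le N_k$ and $\bar a\le1$, each of the three choices of $N_k$ gives
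$$\tau^2\log(ndN)=O(1/C_1).$$
Take $C_1$ large. With probability $1-1/(100T)$, all vote shares are accurate to less than $\lambda^2/32$, and $\|\widehat S-S\|_2=O(\tau)\le\lambda^2/4$. The selected grid points are independent of the noise in the corrections. With the same probability, all selected corrections therefore have noise $O(\tau\sqrt L)$.

Now consider the votes. The grid point nearest to $e_j$ is within $\sqrt k\,\ell/2$ of it, so every active user votes for that point. By (2), for each unit vector $\theta$, at least $\lambda^2n/16$ active users have $|\langle\theta,u_i\rangle|\ge\lambda/2$. A point $g$ with $\|g-e_j\|>K''\ell$ therefore loses at least $\lambda^2n/16$ votes and is not selected.

At the selected $g$, every active user has $|\varrho|\le K'$, so no correction is discarded. Consequently
$$\hat e_j-e_j=\widehat S^{-1}\Big((S-\widehat S)(e_j-g)+\frac1n\sum_{i\in\mathcal A}u_i'\xi_{ij}+\ell\cdot\text{noise}\Big).$$
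By (1) and (2), its norm is at most $O(\ell\tau\sqrt L)+4\bar\nu/(\lambda^2\sqrt n)$. For large $C_1$ this is at most the new $\Delta$.

**The output.** For a unit vector $w$ in the true subspace, the first $k$ coordinates of $(\sqrt d/\kappa)Ow$ have norm at most $1$. This vector is therefore within $\sqrt d\,\Delta$ of the estimated graph. Undoing the scaling gives $\operatorname{dist}(\widehat U,U^*)\le\kappa\Delta$. The failure probabilities sum to less than $1/4$. ∎

### B.2 Proof of Theorem 8

Given the coins and data outside $H$, the coalition's view is equivalent to the sums of the messages of $H$. Each has sensitivity $2\psi$ and noise variance at least $\psi^2/\mu^2$. Fact A.3 gives privacy.

If $\bar a>1$ the error bound is trivial. Otherwise put $\beta=\sqrt{\bar a}\,\bar\nu+4\bar\nu/(\lambda^2\sqrt n)$, and let $\Delta_t$ be the radius after round $t$.

- For $k=1$, $\Delta_{t+1}\le\sqrt{\bar a}\,e^{-1/\bar a}\Delta_t+\beta$.
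- For $k\ge3$, $\Delta_{t+1}\le\sqrt{\bar a}\,\Delta_t+\beta$, so $\Delta_T\le\bar a^{T/2}\Delta_0+T\beta$.
- For $k=2$, we have $\ell\le\bar\nu+\bar a\Delta_t$ and $\ell\sqrt N\le\ell+\sqrt{\ell\Delta_t}$. Therefore
$$\Delta_{t+1}\le2\bar a\Delta_t+\sqrt{\bar a\bar\nu\Delta_t}+\beta\le3\bar a\Delta_t+O(\bar\nu).$$
The second inequality gives $\Delta_{T-1}=O(\bar a^{T-1}\Delta_0+\bar\nu)$. The first then gives $\Delta_T=O(\bar a^T\Delta_0+\sqrt{\bar a^T\bar\nu\Delta_0}+\beta)$.

Square these bounds and apply Lemma 7. Each grid has $(2N+1)^k$ points, where $N\le n^2$ for $k\ge2$ and $N=O(1/\nu)$ for $k=1$. This gives the running time. ∎

### B.3 Proof of Proposition 9

Privacy follows as above. Condition on the designs as in B.1. With probability $0.99$, all $z_i$ and $z_i'$ are within $1$ of $w_i^*$, so nothing is clipped.

The matrices $z_iz_i'^\top-w_i^*w_i^{*\top}$ are independent and centered, with expected squared Frobenius norm $O(\nu^2)$. Their average has norm $O(\nu/\sqrt n)$ with probability $0.99$. By Fact A.1, the averaged privacy noise has operator norm $O(\sqrt d/(n\mu))$ with probability $0.99$. Apply Fact A.2 to $A=\frac1n\sum_iw_i^*w_i^{*\top}$, for which $\lambda_k(A)\ge1/(32k)$. ∎

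## Appendix C: Missing Proofs for Section 4

### C.1 Proof of Lemma 10

Let $G(\theta,x)$ be the mean of $q$ on a dataset with regression vector $\frac12(\theta,0,x)$. Then $|G|\le1$ and $F(E)=\mathbb E_\theta G(\theta,E\theta)$. If $R>0$, the score of this dataset in any unit direction of $x$ has variance $m/(4R^2)$. By Cauchy–Schwarz, $\|\nabla_xG\|\le1/\nu_0$. This proves the first claim.

Write
$$f(Z)=F(E_0+\sigma Z)=\mathbb E_\theta\,g_\theta(Z\theta),\qquad g_\theta(x)=G(\theta,E_0\theta+\sigma x),\quad x\in\mathbb R^{\mathcal J}.$$
Let $g_{\theta,l}$ be the part of $g_\theta$ of Hermite degree $l$, and put $\beta_l=\mathbb E_\theta\|g_{\theta,l}\|^2$. By Fact A.4(1),
$$\sum_l\beta_l\le1,\qquad\sum_ll\beta_l\le\sigma^2/\nu_0^2.$$

The degree-$l$ part of $f$ is $\mathbb E_\theta g_{\theta,l}(Z\theta)$. The vectors $Z\theta$ and $Z\theta'$ are standard Gaussian with correlation $\langle\theta,\theta'\rangle$. Fact A.4(2) and the AM–GM inequality give
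$$\|f_l\|^2=\mathbb E_{\theta,\theta'}\langle\theta,\theta'\rangle^l\langle g_{\theta,l},g_{\theta',l}\rangle\le\beta_l\,\mathbb E|\theta_1|^l,$$
where $\theta_1$ is the first coordinate of $\theta$. For $l\ge1$, the last expectation is:

- equal to $1$ if $r=1$;
- equal to $\frac2\pi\int_0^{\pi/2}\cos^lt\,dt\le\frac2\pi\int_0^\infty e^{-lt^2/2}dt\le l^{-1/2}$ if $r=2$;
- equal to $1/(l+1)$ if $r=3$, since $\theta_1$ is then uniform on $[-1,1]$.

In each case it is at most $l^{-s}$. Using Hölder's inequality for the second bound, we obtain
$$\sum_{l\ge1}l^s\|f_l\|^2\le1,\qquad\sum_{l\ge1}l\|f_l\|^2\le(\sigma/\nu_0)^{2-2s}.\tag{3}$$

Split $f=f_{\le J}+f_{>J}$ by degree. Integrate the gradient of the first part along the shift, and apply Fact A.4(3) to both parts. The $j$-th supremum in the lemma is then at most
$$e^{(b+1)^2/2}\Big(\frac{\|h\|}\sigma\|\nabla_jf_{\le J}\|+2\|f_{>J}\|\Big),$$
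where $\nabla_j$ is the gradient in row $j$. By Cauchy–Schwarz, the average of the bracket over $j$ is at most $u\|\nabla f_{\le J}\|+2\|f_{>J}\|$.

By (3), taking $J=u^{-2}$ bounds this by $uJ^{(1-s)/2}+2J^{-s/2}=3u^s$. If $R>0$, taking $J=\infty$ bounds it by $u(\sigma/\nu_0)^{1-s}$. ∎

### C.2 Proof of Lemma 11

Let $W_\tau$ be the sum of the messages of $H$ in round $\tau$. Given the public coins and the data and coins outside $H$, the sequences $W_{\le t}$ and $Y_{\le t}$ determine each other. Let $\mathbb Q^S$ be the law of the outside view when $S_i=S$.

The users in $H$ are affected by the others only through the published sums. Hence the conditional law of $W_\tau$, given the outside view through round $\tau-1$, is a kernel $\kappa_\tau^S$ that depends only on $S$, the public coins, $W_{<\tau}$ and $Y_{<\tau}$.

Let $\Lambda(S)$ be the product over $\tau\le t$ of the densities at $W_\tau$ of the absolutely continuous part of $\kappa_\tau^S$ with respect to $\kappa_\tau^{S_0}$. For a countable group, this is a product of ratios of conditional probabilities. It is the density of the absolutely continuous part of $\mathbb Q^S$ with respect to $\mathbb Q^{S_0}$.

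The function $\Lambda$ depends only on the public coins, $W_{\le t}$ and $Y_{<t}$. All of these are determined by $y$, because the round-$t$ messages of $H$ use only $Y_{<t}$.

Let $\bar\Lambda$ be $\Lambda$ truncated to $[e^{-\epsilon},e^\epsilon]$, and put $q=(\bar\Lambda-1)/(2\epsilon)\in[-1,1]$. Robust privacy is preserved by averaging over the other datasets, so
$$\|\mathbb Q^S-\bar\Lambda(S)\mathbb Q^{S_0}\|_1=\int(d\mathbb Q^S-e^\epsilon d\mathbb Q^{S_0})_++\int(e^{-\epsilon}d\mathbb Q^{S_0}-d\mathbb Q^S)_+\le2\delta.$$
Integrate over $S$ against $P$ and against $P'$, and subtract. The constant term in $\bar\Lambda=1+2\epsilon q$ cancels, which gives the claim. ∎

### C.3 Proof of Lemma 13

We have $M\ge\sqrt d$ and $\chi_{\nu_0}(h)\ge\chi_\nu(h)\ge\min\{1,\|h\|\}$. Since $\omega_t\le2$, both claims are trivial when $\|h\|>\sigma_*$. Assume $0<\|h\|\le\sigma_*$.

**Hybrid argument.** Fix a $(t,j)$-configuration. Passing from $(E,V)$ to $(E-[h]_j,V)$ shifts the prior and adds $h$ to every offset. By Pinsker's inequality, the shift of the prior costs at most $\|h\|/\sigma_*\le10M\chi_\nu(h)$.

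Change the offsets one at a time, and apply Lemma 11 conditionally on $E$. The lemma applies because $V$ is a function of the view outside $\mathcal B_t\cup\{i\}$. The change for user $i$ costs at most
$$2\epsilon\int H_i\,d\Pi_i+4\delta,\tag{4}$$
where
$$H_i(E,y)=\big|F_y(E+[c_i+h]_j)-F_y(E+[c_i]_j)\big|,\qquad F_y(E)=\int q(S;y)\,P_E(dS).$$
Here $\Pi_i$ is the law of $(E,y)$ in the current hybrid, with user $i$ made a dummy.

All offsets in this hybrid have norm at most $(T-t+1)\sigma_*$. It is therefore a $(t-1,j)$-configuration, and $y$ is part of its view. Finally, there are at most $3n/(2k)$ informative users. So the factors $2\epsilon$ in (4) sum to at most $3M$, and the terms $4\delta$ sum to at most $4\eta$.

**Claim 1.** For $t=1$, the variable $y$ is independent of $E$, and its law depends neither on $j$ nor on the configuration. For each $i$ and $y$, apply Lemma 10 with all $D$ rows, $E_0=0$, $\sigma=\sigma_*$ and $b=T-1$. Then $u\le15\|h\|$ and $\sigma_*/\nu_0\le1/\nu$. Hence the average over $j$ of $\sup_{c_i}\int H_i\,d\Pi_i$ is at most $C_T\chi_\nu(h)$. Summing (4) proves the claim.

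**Claim 2.** We use induction on $t$, with Claim 1 as the base case. Suppose $\omega_{t-1}\le A(\chi_{\nu_0}+\eta)$ everywhere, with $A\ge1$. Drop the index $i$. For $g\sim\mathcal N(0,I_r)$, define
$$H^\sigma(E,y)=\mathbb E_gH(E+[\sigma g]_j,y).$$
We claim that for all $\sigma>0$, $E$ and $y$,
$$H^\sigma(E,y)\le5\chi_{\nu_0}(h)\,\sigma^{-s}.\tag{5}$$
For $\sigma\ge\|h\|$, this is Lemma 10 with $\mathcal J=\{j\}$ and $b=0$. For $\sigma<\|h\|$, it follows from the pointwise bound
$$H\le\min\{2,\|h\|/\nu_0\}\le2\chi_{\nu_0}(h)\|h\|^{-s}.$$

Let $\Pi^\sigma$ be the law of $(E+[\sigma g]_j,y)$ when $(E,y)\sim\Pi$. By convexity,
$$\|\Pi-\Pi^\sigma\|_1\le\Omega_j(\sigma):=\mathbb E_g\,\omega_{t-1,j}(\sigma g).$$
Put $\sigma_0=\eta^{1/s}$. Since $\mathbb E\|g\|^s\le2$, the induction hypothesis gives
$$\frac1D\sum_j\Omega_j(\sigma)\le3A\sigma^s\qquad\text{for }\sigma\ge\sigma_0.\tag{6}$$

Let $\sigma_l=2^{l/2}\sigma_0$, and let $l_*=O(T\log n)$ be the first index with $\sigma_{l_*}\ge1$. Smoothing twice at scale $\sigma_l$ equals smoothing once at scale $\sigma_{l+1}$. Hence the following sum telescopes:
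$$\int H\,d\Pi=\int H\,d(\Pi-\Pi^{\sigma_0})+\sum_{l<l_*}\int H^{\sigma_l}\,d(\Pi-\Pi^{\sigma_l})+\int H^{\sigma_{l_*}}\,d\Pi.$$
By (5) and $H\le2$, it is at most
$$2\Omega_j(\sigma_0)+5\chi_{\nu_0}(h)\Big(1+\sum_{l<l_*}\sigma_l^{-s}\Omega_j(\sigma_l)\Big).$$
This bound depends neither on $i$ nor on the configuration. By (6), its average over $j$ is at most $6A\eta+5(1+3Al_*)\chi_{\nu_0}(h)$. Summing (4) and adding the cost of the prior gives
$$\omega_t(h)\le C_TM\log n\cdot A\,(\chi_{\nu_0}(h)+\eta).$$
This completes the induction. ∎

### C.4 Proof of Theorem 14

**The instance is valid.** Markov's inequality gives $\|E\|_F\le1$ with probability at least $0.97$. Since $n\ge C_Tk$, Chebyshev's inequality gives $\sum_i\theta_i\theta_i^\top\succeq(n_1/2)I$ with probability at least $0.97$. On these events, $\|w_i^*\|\le1$, and the $k$-th eigenvalue of $\frac1n\sum_iw_i^*w_i^{*\top}$ is at least $n_1/(8n)\ge1/(32k)$. So Assumptions 1 and 2 hold.

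**From subspaces to slopes.** Suppose $\|E\|_2,\|E'\|_2\le1$. The map $(p,p',x)\mapsto x-E'p$ has norm at most $\sqrt2$ and vanishes on $U_{E'}$. Applying it to $(\theta,0,E\theta)$ for unit $\theta$ shows that $\operatorname{dist}(U_E,U_{E'})\ge\|E-E'\|_2/2$.

Given $\widehat U$, choose $\widehat E$ with $\|\widehat E\|_2\le1$ so that $U_{\widehat E}$ is closest to $\widehat U$. If the protocol guarantees error $\alpha$, then
$$\Pr\big[\|\widehat E-E\|_F^2\le48\alpha\big]\ge0.94\cdot\tfrac34>\tfrac12.\tag{7}$$

**From the modulus to the error.** Suppose $\omega_T(h)\le1/8$ whenever $\|h\|\le h_*$. Fix a unit vector $\theta$, and put $h_l=lh_*\theta/10$ for $0\le l\le9$. For each row $j$, the ten events
$$\|\widehat E_j-E_j+h_l\|<h_*/20$$
are disjoint. If the event for $l=0$ has probability $\pi_j$, then the event for $l$ has probability at least $\pi_j-\omega_{T,j}(h_l)$. Summing over $l$ and averaging over $j$ gives
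$$\frac1D\sum_j\pi_j\le\frac1{10}+\frac18<\frac14.$$
By Markov's inequality, with probability at least $1/2$, at least half the rows have error $h_*/20$ or more. Comparing with (7) yields
$$\mathfrak R_T\ge c\,d\,h_*^2.\tag{8}$$

**Choosing $h_*$.** Each term of the theorem comes from one choice in (8). Recall that $d/M^2=a$ and $\sqrt d\le1/\nu_0$.

- *The statistical term.* Given the $\theta_i$, shifting a row by $h$ changes the law of all the raw data by at most $n\|h\|^2/(8\nu_0^2)$ in KL divergence. Hence $\omega_T(h)\le10\sqrt d\|h\|+\sqrt n\|h\|/\nu_0$. Taking $h_*=c\nu_0/\sqrt n$ gives $\nu^2/n$.
- *One round.* By Lemma 13(1), we may take $h_*=c\nu^{1-s}/M$. This gives $a\nu^{2-2s}=a\nu^{3-r}$.
- *The first term of $\Phi$.* Using $H_i\le\|h\|/\nu_0$ in (4) gives $\omega_T(h)\le10\sqrt d\|h\|+3M\|h\|/\nu_0+4\eta$. Taking $h_*=c\nu_0/M$ gives $d\,(a/d)\,\nu_0^2$.
- *The remaining terms.* Let $k\ge2$ and $A=(C_TM\log n)^T$. Since $M\le n$ and $n$ is large in terms of $T$, we have $A\eta\le1/16$. By Lemma 13(2), it suffices that $\chi_{\nu_0}(h)\le1/(16A)$ for $\|h\|\le h_*$. We may therefore take
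$$h_*=\frac1{16A}\quad(k\ge3),\qquad h_*=\max\Big\{\frac1{(16A)^2},\frac{\sqrt{\nu_0}}{16A}\Big\}\quad(k=2).$$
Up to a factor $c_T(\log n)^{-4T}$, these give $d(a/d)^T$ and $d\big((a/d)^{2T}+(a/d)^T\nu_0\big)$, respectively.

The largest of these bounds is at least a constant times their sum, which proves the theorem. ∎
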